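\documentclass[10pt,twoside,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\be}{\mathbf{e}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Analyticity and twisted Toeplitz spectra]{Analyticity of the symbol and the limiting spectrum\\ of banded twisted Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{twisted Toeplitz matrices, asymptotics of eigenvalues, logarithmic potential, analytic singular support}
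\subjclass[2020]{Primary 15B05; Secondary 31A15, 47B28, 47B36}

\begin{abstract}
Freezing the diagonals of a banded twisted Toeplitz matrix gives a family of Toeplitz limiting spectra. The average $\mu$ of their eigenvalue distributions has been proposed as the limit under small banded noise. We ask which symbols need the noise. We assume that the diagonals are $C^{1+\beta}$ and that the outermost ones do not vanish. Consider a point through which exactly one frozen spectrum passes, subject to transversality and nondegeneracy conditions. We prove that near this point the logarithmic potentials of the unperturbed eigenvalues stay a fixed amount below that of $\mu$ if and only if the diagonals are real analytic at the corresponding position. Isolated singularities at rational positions are a possible exception. If the frozen spectra sweep out their union in this way and the eigenvalue distribution converges, then the limit equals $\mu$ exactly when the symbol is nowhere analytic, and its support can consist of countably many rectifiable curves only if the symbol is analytic off a countable set. We also give explicit deterministic symbols for which the limit exists and is two-dimensional.
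\end{abstract}

\maketitle

\section{Introduction}

Fix integers $p,q\ge1$ and a symbol $a(x,z)=\sum_{k=-q}^p a_k(x)z^k$, where $x\in[0,1]$. Its \emph{twisted Toeplitz matrix} $T_n(a)$ has the entries
\[
(T_n(a))_{i,j}=a_{i-j}\Bigl(\frac{\min(i,j)}n\Bigr),\qquad i,j=1,\dots,n .
\]
Throughout the paper we assume that
\begin{equation}\label{eq:standing}
a_k\in C^{1+\beta}([0,1])\text{ for some }\beta>0,\qquad a_p(x)a_{-q}(x)\ne0\text{ on }[0,1].
\end{equation}
We write $\mu_n$ for the normalized eigenvalue-counting measure of $T_n(a)$, and $U_n(\lambda)=\frac1n\log|\det(T_n(a)-\lambda)|$ for its logarithmic potential.

Order the roots of $z^q(a(x,z)-\lambda)$ so that $|z_1|\le\dots\le|z_{p+q}|$. By the theorems of Schmidt--Spitzer and Hirschman \cite{ScSp,Hir}, the Toeplitz matrices with the frozen symbol $a(x,\cdot)$ have a limiting eigenvalue distribution $\nu_x$. Its support and its logarithmic potential are
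\[
\Lambda_x=\{\lambda:|z_q|=|z_{q+1}|\},\qquad \gamma(x,\lambda)=\log\Bigl|\frac{a_{-q}(x)}{z_1\cdots z_q}\Bigr| .
\]
We put
\[
\mu=\int_0^1\nu_x\,dx,\qquad U(\lambda)=\int_0^1\gamma(x,\lambda)\,dx,\qquad \Xi(a)=\bigcup_{x\in[0,1]}\Lambda_x .
\]

For Hermitian matrices the convergence $\mu_n\to\mu$ goes back to Kac, Murdock and Szeg\H o \cite{KMS}; see the survey \cite{BLM}. In the non-normal case $\mu$ is usually two-dimensional, whereas in the solvable examples of Blaschke and \v Stampach \cite{BlSt1,BlSt2} the eigenvalues gather on curves. A conjecture that they do so for all continuous diagonals is recalled in \cite{BlSt2}. Shapiro \cite{Sh} conjectures curves for generic piecewise analytic symbols. He proves this for discrete Schr\"odinger operators whose potential has a monotone imaginary part and a suitable holomorphic extension, and he computes by how much the limiting potential falls below $U$.

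Noise changes the picture. Small full random perturbations lead to the push-forward of the Lebesgue measure by the symbol \cite{BPZ,Noel}. Giandinoto and Shapiro \cite{GS} add instead a random matrix $\sigma_nX_n$ with the same band as $T_n(a)$, where $\sigma_n\to0$, and identify $\mu$ as the limit. They state this as a theorem for $p=q=1$ and as a conjecture in general. Some lower bound on $\sigma_n$ has to be understood here, because a sufficiently small perturbation does not change the limit. We do not use their statement.

In this paper we ask \emph{for which symbols the noise is needed}: what can be deduced about $a$ if the unperturbed eigenvalues fail to follow $\mu$? Under the geometric conditions below, the answer is that the symbol must be real analytic somewhere. Thus analyticity, which enters \cite{Sh} as a hypothesis, is forced by the curves.

Let $V(x)=(a_{-q}(x),\dots,a_p(x))$. We call $\lambda_0$ a \emph{simple point over} $x_0\in(0,1)$ if the following conditions hold.
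\begin{enumerate}
\item[(i)] $\lambda_0\in\Lambda_x$ for $x=x_0$ and for no other $x\in[0,1]$.
\item[(ii)] At $(x_0,\lambda_0)$ exactly two roots $z_-,z_+$ have modulus $|z_q|$, and both are simple.
\item[(iii)] Their ratio $\omega=z_-/z_+$ satisfies $\partial_\lambda\omega\ne0$ and $\partial_x|\omega|\ne0$ at $(x_0,\lambda_0)$.
\end{enumerate}
We label the two roots so that $\partial_x|\omega|>0$. Let $\mathcal V$ be the complex span of the differences $V(x)-V(x')$. A simple point is \emph{nondegenerate} if there is no $v\in\mathcal V\setminus\{0\}$ for which
\begin{equation}\label{eq:coupling}
\mathcal C[v]=\sum_{k\ge0}v_kz_+^k+\sum_{k<0}v_kz_-^k
\end{equation}
vanishes identically in $\lambda$ near $\lambda_0$, with $x=x_0$ fixed. This is automatic if only one diagonal varies. It is also automatic for symmetric tridiagonal symbols, to which every tridiagonal symbol can be reduced (Section \ref{sec:ex}).

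The nondegenerate simple points form an open set $\Omega$. We write $x(\lambda)$ for the position over which a simple point lies. We say that $\Xi(a)$ is \emph{simply swept} if $\Xi(a)\setminus\Omega$ has zero area and $x(\Omega)=(0,1)$. The symbol $iz^{-1}+1-2x+\frac i4z$ of \cite[Figure 1]{GS} is an example.

Let $S$ be the set of points of $(0,1)$ near which $V$ is not real analytic. Let $S^*$ be obtained from $S$ by deleting those of its isolated points which are rational. Finally, call $\lambda_0$ \emph{deficient} if there is $\delta>0$ such that
\begin{equation}\label{eq:deficient}
U_n(\lambda)\le U(\lambda)-\delta\qquad\text{for }|\lambda-\lambda_0|<\delta
\end{equation}
holds for all large $n$.

\begin{theorem}\label{thm:local}
Assume \eqref{eq:standing}, and let $\lambda_0$ be a simple point over $x_0$.
\begin{enumerate}
\item[(a)] If $x_0\notin S$, then $\lambda_0$ is deficient.
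\item[(b)] If $\lambda_0$ is nondegenerate and deficient, then $x_0\notin S^*$. That is, all diagonals are real analytic in a punctured neighbourhood of $x_0$, and also at $x_0$ if $x_0$ is irrational.
\end{enumerate}
\end{theorem}

Part (b) is the main point. It restricts the possible limits as follows.

\begin{theorem}\label{thm:global}
Assume \eqref{eq:standing}, and suppose that $\mu_n$ converges weakly to $\mu_\infty$.
\begin{enumerate}
\item[(a)] The measures $\mu_\infty$ and $\mu$ have the same restriction to $\{\lambda\in\Omega:x(\lambda)\in S^*\}$.
\item[(b)] If $\lambda\in\Omega$ and $x(\lambda)$ is an accumulation point of $S^*$, then $\lambda\in\supp\mu_\infty$.
\item[(c)] Let $\Xi(a)$ be simply swept. Then $\mu_\infty=\mu$ if and only if $V$ is nowhere analytic. If $\supp\mu_\infty$ is covered by countably many rectifiable curves, then $S$ is at most countable.
\end{enumerate}
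\end{theorem}

The case $\mu_\infty=\mu$ does occur. Let $r_1,r_2,\dots$ be distinct points which are dense in $(0,1)$, and put
\[
\zeta(x)=\sum_{m\ge1}2^{-m}(x-r_m)_+^{6/5}.
\]

\begin{theorem}\label{thm:explicit}
Let $a(x,z)=a^0(x,z)+t\zeta(x)$, where $t\ne0$ and $a^0$ satisfies \eqref{eq:standing} and has $C^2$ coefficients. Then every weak limit point of $\mu_n$ coincides with $\mu$ on the set of simple points of $a$. If almost every point of $\Xi(a)$ with respect to area is simple, then $\mu_n\to\mu$ weakly.
\end{theorem}

\begin{remark}
Suppose that $\Gamma$ is a compact set with empty interior and connected complement, and that each neighbourhood of $\Gamma$ contains all but $o(n)$ eigenvalues. Then the convergence assumed in Theorem \ref{thm:global} is automatic. Indeed, the limit points of $\mu_n$ have the same holomorphic moments by Lemma \ref{lem:away}, so they coincide by Lavrentiev's theorem. Hence, in the simply swept case, the eigenvalues can gather on a finite tree of rectifiable arcs only if $V$ is analytic off a countable set.
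\end{remark}

Part (a) of Theorem \ref{thm:local} is of a familiar kind. It is related to the exponentially accurate pseudomodes of \cite{DSZ,TC}, our proof uses Neishtadt's iteration \cite{Nei}, and for the operators treated in \cite{Sh} a more precise result is given there. The closest analogue of part (b) in the literature known to us is Trubowitz's theorem that a Hill operator with exponentially small gaps has an analytic potential \cite{Tru}; see also \cite{Pos}. Our statement differs in that it is local in $x$ and $\lambda$, and in that the matrices see the symbol only at rational points.

Section \ref{sec:prel} reduces deficiency to the smallness of a nonlinear functional of the samples of $V$. The three theorems are proved in Section \ref{sec:proofs}. Section \ref{sec:ex} contains examples and a conjecture.

\section{Preliminary results}\label{sec:prel}

We begin with a transfer matrix which depends on a single sample of $V$. Given $V=(a_k)$ with $a_pa_{-q}\ne0$, let $G(V,\lambda)$ be the linear map
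\[
(\alpha_0,\dots,\alpha_{q-1};t_1,\dots,t_p)\mapsto(\alpha_1,\dots,\alpha_q;\ t_2+a_1\alpha_0,\dots,t_p+a_{p-1}\alpha_0,\ a_p\alpha_0),
\]
where $\alpha_q$ is determined by $t_1+\sum_{k=0}^qa_{-k}\alpha_k=\lambda\alpha_0$. Put $W=a_{-q}\bigwedge^qG$ and $W_i=W(V(i/n),\lambda)$. Let $\be$ be the wedge product of the first $q$ basis vectors, and set
\[
\mathbf u_j=W_j\cdots W_1\be,\qquad \mathbf v_j=\be^TW_n\cdots W_{j+1}.
\]

\begin{lemma}\label{lem:transfer}
We have $\det(T_n(a)-\lambda)=\pm\mathbf v_j\mathbf u_j$. The spectral radius of $W(V(x),\lambda)$ is $e^{\gamma(x,\lambda)}$. If $\lambda\notin\Lambda_x$, it is attained by only one eigenvalue, which is simple, and the corresponding projector $\Pi$ satisfies $\be^T\Pi\be\ne0$.
\end{lemma}

\begin{proof}
Extend $T_n(a)-\lambda$ by the same formula to an $n\times(n+q)$ matrix, and compute its kernel row by row. Before row $i$, record the unknowns with indices $i,\dots,i+q-1$, and the contributions $t_m$ of the earlier unknowns to the rows $i+m-1$. Initially all $t_m$ vanish, and row $i$ updates this record by $G(V(i/n),\lambda)$. The maximal minors of the extended matrix are proportional, up to signs, to the complementary minors of a basis of its kernel. The minor on the last $n$ columns is $\prod_ia_{-q}(i/n)$, and the first claim follows.

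For constant $V$, the invertible triangular substitution $t_m=\sum_{k\ge m}a_k\alpha_{m-1-k}$ conjugates $G$ to the shift on the solutions of $\sum_ka_k\alpha_{i-k}=\lambda\alpha_i$. So the eigenvalues of $G$ are the numbers $1/z_i$, which gives the statements on the eigenvalues of $W$. A nonzero solution in a $d$-dimensional invariant subspace obeys a recurrence of order $d$, so it cannot have $d$ consecutive zeros. Hence the spectral subspace of $z_1,\dots,z_q$ is transversal to $\{\alpha_0=\dots=\alpha_{q-1}=0\}$, and that of the other $p$ roots is transversal to $\{t=0\}$. This says that $\be^T\Pi\be\ne0$.
\end{proof}

The next lemma is the usual cone argument; compare \cite[Section 2]{GS} and \cite[Theorem 1.3]{Sh}.

\begin{lemma}\label{lem:away}
Let $x'>0$, suppose that $\lambda\notin\Lambda_x$ for $x\le x'$, and let $j=nx'+O(1)$. Then the direction of $\mathbf u_j$ tends to the dominant eigenline of $W(V(x'),\lambda)$, and $\frac1n\log|\mathbf u_j|\to\int_0^{x'}\gamma\,dx$. The convergence is uniform on compact sets of such pairs $(x',\lambda)$. The symmetric statement holds for $\mathbf v_j$. Moreover, $U_n\to U$ off $\Xi(a)$, and $\limsup U_n\le U$ everywhere.
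\end{lemma}

\begin{proof}
For fixed $N$, a product of $N$ consecutive factors near the position $x$ is $W(V(x),\lambda)^N+o(1)$. If $w$ is the dominant eigenvalue, then $(W/w)^N\to\Pi$ uniformly as $N\to\infty$. Fix narrow cones around the dominant eigenlines, and take $N$ and then $n$ large. The first block sends $\be$ into the cone, since $\Pi\be\ne0$. Every later block maps its cone into the next one and multiplies norms there by $|w|^N$, up to a factor $2$. This proves the claims on $\mathbf u_j$. Together with $\be^T\Pi\ne0$ it gives $U_n\to U$ off $\Xi(a)$. Finally, $\limsup U_n\le\int_0^1\frac1N\log\|W(V(x),\lambda)^N\|\,dx$ for every $\lambda$, and we let $N\to\infty$.
\end{proof}

Now fix a simple point $\lambda_0$ over $x_0$, and put $V_*=V(x_0)$ and $Y_*=V'(x_0)$. Near $(V_*,\lambda_0)$ the roots $z_\pm$ are holomorphic functions of $(V,\lambda)$. The matrix $W$ has the two simple eigenvalues $w_\pm=a_{-q}/(z_1\cdots z_{q-1}z_\pm)$, with $w_+=\omega w_-$, and its other eigenvalues are smaller in modulus. We can therefore choose a holomorphic frame $B(V,\lambda)$ such that
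\[
D:=B^{-1}WB=\operatorname{diag}(w_-,w_+,W'),\qquad \|W'\|\le\vartheta\min|w_\pm|,\quad\vartheta<1 .
\]
The block $W'$ is absent if $p=q=1$. Write $\omega(V_*,\lambda_0)=e^{i\theta_*}$ with $0<\theta_*<2\pi$.

Let $\eta>0$ be small. For $h>0$ and $Mh\le\eta$, an \emph{$h$-string} is a sequence $(V_l)_{|l|\le M}$ in $\C^{p+q+1}$ with
\[
|V_0-V_*|<\eta,\qquad |V_l-V_{l-1}-hY_*|<\eta h .
\]
Given a string and $\theta\in\C$ with $|\theta-\theta_*|\le\eta$, we define $\lambda$ near $\lambda_0$ by $\omega(V_0,\lambda)=e^{i\theta}$. Let $\omega_l,B_l,D_l$ denote the values at $(V_l,\lambda)$. By (iii), for small $\eta$,
\begin{equation}\label{eq:monotone}
\log|\omega_l|-\log|\omega_{l-1}|\ge ch .
\end{equation}
Here and below $c,C$ are positive constants which may change from line to line. Put $\Gamma_l=I-B_l^{-1}B_{l-1}=O(h)$. In the frames $B_l$, the recurrences for $\mathbf u$ and $\mathbf v$ become
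\begin{equation}\label{eq:frame}
\su_l\parallel D_l(I-\Gamma_l)\su_{l-1},\qquad \sv_{l-1}\parallel\sv_lD_l(I-\Gamma_l),
\end{equation}
where $\parallel$ denotes proportionality. We normalize the first coordinate of $\su_l$ and the second coordinate of $\sv_l$ to be $1$.

\begin{lemma}\label{lem:contract}
Let $|\omega_0|\le1$ and $m\le M$. A solution with $|\su_{-m}-e_1|\le\frac12$ satisfies $|\su_l-e_1|\le|\su_{-m}-e_1|+Cmh\le1$ for $-m\le l\le0$. Two such solutions satisfy
\[
|\su_0-\su_0'|\le C|\omega_0|^me^{-cm^2h}|\su_{-m}-\su'_{-m}| .
\]
If $|\omega_1|\ge1$, the same holds for $\sv$ started at $l=m$, with $e_2^T$ and $|\omega_1|^{-m}$ in place of $e_1$ and $|\omega_0|^m$.
\end{lemma}

\begin{proof}
Write $\su_l=(1,f_l)$. The recurrence takes the form
\begin{equation}\label{eq:riccati}
f_l=L_l\bigl(f_{l-1}+g_l(f_{l-1})\bigr),\qquad L=\operatorname{diag}(\omega,W'/w_-),
\end{equation}
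where $g_l$ is holomorphic and $O(h)$ on $|f|\le2$. We have $\|L_l\|=|\omega_l|\le1$ for $l\le0$, which gives the first bound if $\eta$ is small. On $|f|\le1$ the step \eqref{eq:riccati} has Lipschitz constant at most $(1+Ch)|\omega_l|$, and \eqref{eq:monotone} gives the second bound. For $\sv$ the matrix $L$ is replaced by $\operatorname{diag}(1/\omega,W'/w_+)$, and only the indices $l\ge1$ occur.
\end{proof}

When $|\omega_0|\le1\le|\omega_1|$, we define
\[
\Delta_M=\sv_0\su_0,\qquad\text{where }\su_{-M}=e_1,\quad\sv_M=e_2^T .
\]
Choose $\eta'\le\eta$ so that $[x_0-4\eta',x_0+4\eta']$ lies in $(0,1)$, and so that $|V-V_*|<\eta$ and $|V'-Y_*|<\eta$ on this interval. Put $M_n=\lfloor\eta'n\rfloor$. For $|j/n-x_0|\le\eta'$ and $M\le M_n$, the values $V_l=V((j+l)/n)$ form a $\frac1n$-string. We call it the \emph{sample string at} $(j,n)$.

\begin{lemma}\label{lem:det}
Uniformly for $\lambda$ near $\lambda_0$,
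\[
|\det(T_n(a)-\lambda)|=e^{nU(\lambda)+o(n)}\,\bigl|\Delta_{M_n}+O(e^{-cn})\bigr|,
\]
where $\Delta_{M_n}$ is formed from $\lambda$ and the sample string at $(j,n)$ with $j=\lfloor nx(\lambda)\rfloor$.
\end{lemma}

\begin{proof}
This choice of $j$ gives $|\omega_0|\le1\le|\omega_1|$. Let $\su_l\parallel B_l^{-1}\mathbf u_{j+l}$ and $\sv_l\parallel\mathbf v_{j+l}B_l$. By Lemma \ref{lem:away}, $\su_{-M_n}\to e_1$ and $\sv_{M_n}\to e_2^T$. By Lemma \ref{lem:contract}, $\su_0$ and $\sv_0$ are bounded and $\sv_0\su_0=\Delta_{M_n}+O(e^{-cn})$. So $|\mathbf v_j\mathbf u_j|$ is comparable to $|\mathbf v_j||\mathbf u_j||\sv_0\su_0|$. To estimate the norms, apply Lemma \ref{lem:away} at $x(\lambda)\mp s$ and let $s\to0$. Since the $W_i^{\pm1}$ are bounded, this yields $|\mathbf v_j||\mathbf u_j|=e^{nU+o(n)}$.
\end{proof}

Next we average $\Delta_M$ along the frozen spectrum, which makes it almost linear in the string. Let $\rho\le\eta'$ be such that $\Theta=[\theta_*-\rho,\theta_*+\rho]\subset(0,2\pi)$, and put
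\[
\phi(\theta)=\bigl(\rho^2-(\theta-\theta_*)^2\bigr)^3,\qquad J_M=\int_\Theta\phi(\theta)\Delta_M\,d\theta .
\]
Then $J_M$ is a holomorphic function of the string, and $J_0=0$.

\begin{lemma}\label{lem:J}
For every $h$-string,
\begin{equation}\label{eq:tail}
|J_M-J_{M-1}|\le ChM^{-2}e^{-cM^2h}.
\end{equation}
If $h\le\sigma\le1$ and $M\ge M_0:=\lceil\sigma^{-1/4}\rceil$, then
\begin{equation}\label{eq:linear}
\Bigl|J_M-\sum_{-M_0<l\le M_0}k_l(V_0)[V_l-V_{l-1}]\Bigr|\le Ch\sigma^{1/4}.
\end{equation}
Here $k_l(V_0)=\frac1{2\pi}\int_\Theta\kappa(V_0,\theta)e^{-il\theta}d\theta$, and the linear form $\kappa$ is $\phi\,\mathcal C$ times a nonvanishing holomorphic function of $(V_0,\theta)$. In particular,
\begin{equation}\label{eq:k}
|k_l|+|\partial_{V_0}k_l|\le C(1+|l|)^{-4},\qquad\sum_{l\in\Z}k_l=0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Delta_M=(\su_0)_2+(\sv_0)_1+\sum_{i\ge3}(\sv_0)_i(\su_0)_i$. Passing from $M-1$ to $M$ changes $\su_{1-M}$ and $\sv_{M-1}$ by $O(h)$. In the integral of the first term we replace $\Theta$ by the upper semicircle with diameter $\Theta$, and in the second by the lower one. On these semicircles $|\phi|\le C|\Im\theta|^3$. By Lemma \ref{lem:contract}, the two terms contribute to $J_M-J_{M-1}$ at most
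\[
Che^{-cM^2h}\int|\Im\theta|^3e^{-M|\Im\theta|}|d\theta|\le ChM^{-4}e^{-cM^2h}.
\]
The coordinates with $i\ge3$ are $O(h)$, because $\vartheta<1$. So the last sum contributes at most $Ch^2e^{-cM^2h}\le ChM^{-2}e^{-cM^2h/2}$. This proves \eqref{eq:tail}.

Let $\theta$ be real, and let $\Gamma=(B^{-1}d_VB)_{21}$, evaluated at $(V_0,\lambda)$. For the solutions defining $\Delta_{M_0}$ we have $|f_l|\le CM_0h$ and $\omega_l=e^{i\theta}+O(M_0h)$. Hence \eqref{eq:frame} gives
\begin{align*}
(\su_l)_2&=e^{i\theta}\bigl((\su_{l-1})_2-\Gamma[V_l-V_{l-1}]\bigr)+O(M_0^2h^2),\\
(\sv_{l-1})_1&=e^{-i\theta}(\sv_l)_1-\Gamma[V_l-V_{l-1}]+O(M_0^2h^2).
\end{align*}
Therefore
\[
\Delta_{M_0}=-\sum_{-M_0<l\le M_0}e^{i(1-l)\theta}\,\Gamma[V_l-V_{l-1}]+O(M_0^3h^2).
\]
Since $|J_M-J_{M_0}|\le Ch/M_0$ by \eqref{eq:tail}, we obtain \eqref{eq:linear} with $\kappa=-2\pi e^{i\theta}\phi\,\Gamma$.

It remains to compute $\Gamma$. Differentiating $WB=BD$ gives $(w_--w_+)\Gamma=(B^{-1}dW\,B)_{21}$. In a basis adapted to the spectral subspaces of $G$, the right-hand side is a nonzero multiple of the derivative of one $q\times q$ minor of $G$. The rows of this minor belong to $z_1,\dots,z_{q-1},z_+$ and its columns to $z_1,\dots,z_{q-1},z_-$. Thus $\Gamma$ is a nonzero multiple of $\mathbf l\,dG\,\mathbf r$, where $G\mathbf r=\mathbf r/z_-$ and $\mathbf lG=\mathbf l/z_+$.

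We may take $\mathbf r$ with $\alpha_k=z_-^{-k}$. Then the $\alpha_{q-1}$-coordinate of $dG\,\mathbf r$ is $-a_{-q}^{-1}\sum_{k=0}^qz_-^{-k}da_{-k}$, its $t_m$-coordinate is $da_m$, and its other coordinates vanish. The equation for $\mathbf l$ shows that its $\alpha_{q-1}$-coordinate is nonzero. If we normalize this coordinate to be $-a_{-q}$, the $t_m$-coordinate is $z_+^m$. Hence $\mathbf l\,dG\,\mathbf r=\mathcal C$.

Finally, \eqref{eq:k} holds because $\kappa$ has triple zeros at the ends of $\Theta$, and because its periodic extension by zero vanishes near $\theta=0$.
\end{proof}

Suppose that \eqref{eq:deficient} holds for a given large $n$, and that $\rho$ is small in terms of $\delta$. For $|j/n-x_0|\le\rho$ and $\theta\in\Theta$, the corresponding $\lambda$ satisfies $x(\lambda)=j/n$ and $|\lambda-\lambda_0|<\delta$. Lemma \ref{lem:det} then gives $J_{M_n}=O(e^{-cn})$. By \eqref{eq:tail}, the sample string at $(j,n)$ satisfies
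\begin{equation}\label{eq:data}
|nJ_M|\le Ce^{-cM^2/n}\qquad(|j/n-x_0|\le\rho,\ M\le M_n).
\end{equation}
This is all that we shall use about the matrices. To pass to non-integer $(j,n)$ we need a standard sampling formula with a Gaussian factor; compare \cite{SS}.

\begin{lemma}\label{lem:sampling}
Let $N$ be large, and let $\mathcal Z$ be the set of points of a translate of $\Z^2$ in $\R^2$ with $|m|:=\max|m_i|\le N$. There are numbers $c_m$, $m\in\mathcal Z$, with $\sum|c_m|(1+|m|)\le C$, such that
\[
\Bigl|F(0)-\sum_{m\in\mathcal Z}c_mF(m)\Bigr|\le Ce^{-cN}\sup|F|
\]
for every $F$ holomorphic on the polydisc $|m|\le N$. The constants are absolute.
\end{lemma}

\begin{proof}
By taking products, it suffices to treat one variable and nodes in $m^0+\Z$ with $m^0\notin\Z$. Integrate
\[
F(z)\,\frac{\sin\pi m^0}{\sin\pi(m^0-z)}\,\frac{\sin^2z}{z^3}\,e^{-2z^2/N}
\]
around the rectangle with horizontal sides $\Im z=\pm N/2$ and vertical sides midway between two nodes, at $|\Re z|\in[N/2,N/2+1]$. On this contour the factor multiplying $F$ is at most $C|z|^{-1}\exp(-(\pi-3)|\Im z|-2(\Re z)^2/N)$. So the integral is $O(e^{-cN}\sup|F|)$. The residue at $0$ is $F(0)$, and the residue at a node $m$ is $F(m)$ times a number which is $O((1+|m|)^{-3})$.
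\end{proof}

\section{Proof of Theorems \ref{thm:local}, \ref{thm:global} and \ref{thm:explicit}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:local}(a)]
Decrease $\eta'$ so that $V$ is holomorphic and close to $V_*$ on the disc $|x-x_0|<4\eta'$. Let $h=1/n$ and let $\lambda$ be near $\lambda_0$. We read \eqref{eq:riccati} as an equation for a function $f(x)$, with $V(x),V(x-h)$ in place of $V_l,V_{l-1}$. Since $\omega\ne1$, it is equivalent to
\[
f(x)=(I-L(x))^{-1}L(x)\bigl[f(x-h)-f(x)+g(x,f(x-h))\bigr].
\]
Iterate this equation from $f=0$ on the discs of radii $3\eta'-kNh$, $k=0,1,\dots$, where $N$ is a large constant. The first iterate is $O(h)$. By Cauchy's estimate, each step multiplies the bound on the difference of consecutive iterates by $C(N^{-1}+h)\le\frac12$. After $cn$ steps we obtain $f=O(h)$ which solves the equation on $|x-x_0|\le2\eta'$ up to $O(e^{-cn})$. The equation for $\sv$ is treated in the same way.

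Sampling at $(j+l)/n$, with $j=\lfloor nx(\lambda)\rfloor$, gives sequences $\hat\su_l=e_1+O(h)$ and $\hat\sv_l=e_2^T+O(h)$ which solve \eqref{eq:frame} up to $O(e^{-cn})$ for all $|l|\le M_n$. The Lipschitz bounds in the proof of Lemma \ref{lem:contract} show that $\Delta_{M_n}=\hat\sv_0\hat\su_0+O(e^{-cn})$. Evaluating $\hat\sv_lD_l(I-\Gamma_l)\hat\su_{l-1}$ in two ways, we find
\[
\hat\sv_l\hat\su_l=(\omega_l+O(h))\,\hat\sv_{l-1}\hat\su_{l-1}+O(e^{-cn}).
\]
Iterating from $l=-M_n$ to $l=0$ and using \eqref{eq:monotone} gives $\hat\sv_0\hat\su_0=O(e^{-cn})$. Lemma \ref{lem:det} completes the proof.
\end{proof}

We turn to part (b). By Lemma \ref{lem:J}, $J_M$ is close to a band-pass filter applied to $V'$, and by \eqref{eq:data} its output is small at every scale. We shall recover $V'$ from these filters by a contraction whose iterates are holomorphic in one fixed domain.

Let $\lambda_0$ be nondegenerate and deficient, and fix $\rho$ so that \eqref{eq:data} holds for all large $n$. We may assume that $\beta\le\frac18$. We shall find $\eps>0$ with the following property:
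\begin{quote}
$(*)$ \ If $|x_1-x_0|<\eps$ and $\Z^2$ has a basis $(P_1,Q_1),(P_2,Q_2)$ with $|P_i-Q_ix_1|<\eps$, then $V$ is analytic near $x_1$.
\end{quote}
This implies (b). For irrational $x_1$, two consecutive convergents of high order give such a basis. If $x_1=P_1/Q_1$ in lowest terms with $Q_1>1/\eps$, any completion of $(P_1,Q_1)$ to a basis works. So $S\cap(x_0-\eps,x_0+\eps)$ is a finite set of rational numbers.

In the proof of $(*)$, \emph{the constants $c,C$ do not depend on $\eps$, $x_1$, the basis, or the numbers $\ell,r$ below}, and $\eps$ is taken sufficiently small. Choose $0<\ell\le\eps$ so that $|x-x_0|<\eps$ and $|P_i-Q_ix|<\eps$ on the interval $X(\R)$, where
\[
X(\tau)=x_1+\ell\arctan\tau .
\]
Put $r=\ell^8$ and $\Sigma=\{|\Im\tau|<r\}$. Let $\|\cdot\|$ and $\|\cdot\|_\Sigma$ be the norms of $C^\beta(\R)$ and $C^\beta(\Sigma)$. Define
\begin{align*}
\mathcal B&=\{A:\R\to\mathcal V:\ \|A-Y_*\|<\eta/2\},\\
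\mathcal H&=\{A:\Sigma\to\mathcal V\text{ holomorphic}:\ \|A-Y_*\|_\Sigma\le\eta/4\}.
\end{align*}
The function $y=V'\circ X$ takes values in $\mathcal V$ and satisfies $\|y-Y_*\|\le C\eps^\beta\le\eta/4$. For $A$ in either class, define $V_A$ by $V_A(X(\tau))=V(x_1)+\int_0^\tau AX'$. Then $V_y=V$ and $|V_A-V_*|\le C\eps$.

The chart $X$ is chosen because it keeps equally spaced points on a horizontal line up to a second-order error. Write $\langle\tau\rangle=(1+(\Re\tau)^2)^{1/2}$. For $\tau\in\Sigma$ and real $s$, define $\tau_s$ by $X(\tau_s)=X(\tau)+sX'(\tau)$. With $w=s/(1+\tau^2)$ we have
\[
\tau_s-\tau=\frac{(1+\tau^2)\tan w}{1-\tau\tan w},\qquad
\frac{\partial\tau_s}{\partial\tau}=\frac{(1-2\tau w)(1+\tan^2w)}{(1-\tau\tan w)^2}.
\]
If $|s|\le u\langle\tau\rangle$ with $u$ small, these quantities are $s(1+O(u))$ and $1+O(u^2)$. Also, $\tau_s$ is real for real $\tau$. Hence there is an absolute constant $u_0\in(0,1)$ such that, for $|s|\le u\langle\tau\rangle$ and $u\le2u_0$,
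\begin{equation}\label{eq:chart}
|\tau_s-\tau-s|\le Cs^2,\qquad\langle\tau_s\rangle\asymp\langle\tau\rangle,\qquad|\Im\tau_s|\le(1+u^2/u_0^2)|\Im\tau| .
\end{equation}

For $0<\sigma\le2r$ and $M\ge M_0=\lceil\sigma^{-1/4}\rceil$, put $u=M\sigma/\langle\tau\rangle$ and
\[
R_{M,\sigma}[A](\tau)=\frac{J_M\bigl((V_l)_{|l|\le M}\bigr)}{\sigma X'(\tau)},\qquad V_l=V_A\bigl(X(\tau)+l\sigma X'(\tau)\bigr).
\]
We use this definition in two situations:
\begin{enumerate}
\item[(R)] $A\in\mathcal B$, $\tau\in\R$ and $u\le2u_0$;
\item[(C)] $A\in\mathcal H$, $u\le u_0$ and $|\Im\tau|\le r(1-u^2/u_0^2)$.
\end{enumerate}
In case (C), the points $\tau_s$ with $|s|\le M\sigma$ lie in $\Sigma$ by \eqref{eq:chart}, so the result is holomorphic in $\tau$. In both cases $V_l-V_{l-1}$ is $\sigma X'(\tau)$ times an average of $A$, and $X'(\tau)=(1+O(r))X'(\Re\tau)$. Thus $(V_l)$ is an $h$-string with $h=\sigma\ell/\langle\tau\rangle^2$. Since $M^2h=\ell u^2/\sigma$, estimate \eqref{eq:tail} gives
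\begin{equation}\label{eq:Rtail}
|R_{M,\sigma}[A]-R_{M-1,\sigma}[A]|\le CM^{-2}e^{-c\ell u^2/\sigma}\qquad(M>M_0).
\end{equation}
We compare $R_{M,\sigma}$ with the convolution operator
\[
K_\sigma A(\tau)=\sum_{l\in\Z}k_l(V_*)\Bigl[\int_{l-1}^lA(\tau+\sigma s)\,ds\Bigr].
\]

\begin{lemma}\label{lem:R}
In both cases {\rm(R)} and {\rm(C)} we have $|R_{M,\sigma}[A]-K_\sigma A|\le C\eps\sigma^\beta$. For $A\in\mathcal H$, $\tau\in\R$ and $u\le2u_0$,
\begin{equation}\label{eq:lip}
\bigl|R_{M,\sigma}[y]-R_{M,\sigma}[A]-K_\sigma(y-A)\bigr|\le C\eps\sigma^\beta\|y-A\| .
\end{equation}
\end{lemma}

\begin{proof}
For $|l|\le M_0$, the first bound in \eqref{eq:chart} and the boundedness of $X''/X'$ give
\[
\frac{V_l-V_0}{\sigma X'(\tau)}=\frac1{\sigma X'(\tau)}\int_\tau^{\tau_{l\sigma}}AX'=\int_0^lA(\tau+\sigma s)\,ds+O(\sigma l^2).
\]
By \eqref{eq:linear} and \eqref{eq:k},
\[
R_{M,\sigma}[A](\tau)=\sum_{l\in\Z}k_l(V_0)\Bigl[\int_{l-1}^l\bigl(A(\tau+\sigma s)-A(\tau)\bigr)ds\Bigr]+O(\sigma^{1/4}).
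\]
Replacing $V_0$ by $V_*$ costs $C\eps\sigma^\beta$, and $\sigma^{1/4}\le C\eps\sigma^\beta$ because $\sigma\le2\eps^8$. This proves the first claim. In case (R), the quantity $R_{M,\sigma}[A](\tau)-K_\sigma A(\tau)$ is holomorphic in $A\in\mathcal B$. Cauchy's estimate on the ball of radius $\eta/4$ gives \eqref{eq:lip}.
\end{proof}

Next we invert the operators $K_\sigma$ by Calder\'on's reproducing formula. The Fourier multiplier of $K_\sigma$ is $\mathsf m(\sigma\xi)$, where
\[
\mathsf m(\xi)=\frac{1-e^{-i\xi}}{i\xi}\,\kappa(V_*,\xi)\Big|_{\mathcal V}
\]
and $\kappa$ is extended by zero and then $2\pi$-periodically. It lives on both $\Theta$ and $\Theta-2\pi$. This is why information near one point $\lambda_0$ controls frequencies of both signs.

Take a smooth $\chi\ge0$ which is supported in the interiors of these two intervals and is not identically zero on either. By nondegeneracy, both operators $\mathcal G_\pm=\int_{\pm\xi>0}\chi\,\mathsf m^*\mathsf m\,d\xi/|\xi|$ are positive definite on $\mathcal V$. Put
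\[
\hat\psi(\xi)=\chi(\xi)\,\mathcal G_{\operatorname{sign}\xi}^{-1}\,\mathsf m(\xi)^*,\qquad
\hat\Phi(\xi)=I-\int_0^1\hat\psi(\sigma\xi)\mathsf m(\sigma\xi)\frac{d\sigma}\sigma .
\]
The last integral, taken over $(0,\infty)$, equals $I$ for $\xi\ne0$. So $\hat\psi$ and $\hat\Phi$ are smooth and supported in $[-2\pi,2\pi]$, and $\hat\Phi(0)=I$. Write $\psi_\sigma=\sigma^{-1}\psi(\cdot/\sigma)$, and similarly for $\Phi$. Since $\Phi_\sigma*y\to y$ as $\sigma\to0$,
\begin{equation}\label{eq:calderon}
y=\Phi_r*y+\int_0^r\psi_\sigma*K_\sigma y\,\frac{d\sigma}\sigma .
\end{equation}
The functions $\psi$ and $\Phi$ are entire, and
\begin{equation}\label{eq:PW}
|\psi(z)|+|\psi'(z)|+|\Phi(z)|+|\Phi'(z)|\le C(1+|z|)^{-2}e^{2\pi|\Im z|}.
\end{equation}
We shall also use the following elementary fact, on $\R$ or on $\Sigma$:
\begin{equation}\label{eq:LP}
|F_\sigma|+\sigma|F_\sigma'|\le b\,\sigma^\beta\ \ (0<\sigma\le r)\quad\Longrightarrow\quad\Bigl\|\int_0^rF_\sigma\frac{d\sigma}\sigma\Bigr\|_{C^\beta}\le Cb .
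\end{equation}

For real $\tau$ and $\sigma\le r$, let $R_\sigma[A](\tau)$ denote $R_{M,\sigma}[A](\tau)$ with $M=\lfloor u_0\langle\tau\rangle/\sigma\rfloor$. The next lemma says that its nonlinear part causes no loss in the width of the strip.

\begin{lemma}\label{lem:strip}
For $A\in\mathcal H$, the entire function $F_\sigma=\psi_\sigma*(R_\sigma[A]-K_\sigma A)$ satisfies $|F_\sigma|+\sigma|F'_\sigma|\le C\eps\sigma^\beta$ on $\Sigma$.
\end{lemma}

\begin{proof}
Put $N_{M_0}=R_{M_0,\sigma}[A]-K_\sigma A$, and $N_M=R_{M,\sigma}[A]-R_{M-1,\sigma}[A]$ for $M>M_0$. With $u=M\sigma/\langle t\rangle$,
\[
F_\sigma(z)=\sum_{M\ge M_0}\int_{\{t\in\R:\,u\le u_0\}}\psi_\sigma(z-t)N_M(t)\,dt .
\]
Let $z\in\Sigma$. In the $M$-th integral we move the contour to $t+i(1-u^2/u_0^2)\Im z$. The finite endpoints, if there are any, do not move. The new contour has bounded slope, and (C) holds in the whole region swept out. On the new contour, \eqref{eq:PW} bounds the kernel by
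\[
C\sigma^{-1}\Bigl(1+\frac{|\Re z-t|}\sigma\Bigr)^{-2}\exp\Bigl(\frac{2\pi ru^2}{u_0^2\sigma}\Bigr).
\]
For $M>M_0$ the exponential is absorbed by the one in \eqref{eq:Rtail}, because $r/\ell$ is small. So the integral is $O(M^{-2})$. For $M=M_0$ the exponential is bounded, and the integral is $O(\eps\sigma^\beta)$ by Lemma \ref{lem:R}. Summing over $M$ and using $M_0^{-1}\le C\eps\sigma^\beta$ gives the bound on $F_\sigma$. The same argument with $\psi'$ bounds $\sigma F'_\sigma$.
\end{proof}

We now use the hypothesis \eqref{eq:data}. It concerns only integer pairs $(j,n)$, and a single grid is too coarse for our purpose. The basis in $(*)$ lets us combine matrices of nearby sizes into a much finer grid.

\begin{lemma}\label{lem:grid}
For $A\in\mathcal H$, $\sigma\le r$ and $\tau\in\R$,
\[
|R_\sigma[y](\tau)|\le C\sigma^\beta e^{-cr/(\eps\sigma)}+C(\eps\sigma)^\beta\|y-A\| .
\]
\end{lemma}

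\begin{proof}
Put $h=\sigma X'(\tau)\le\sigma\ell$ and $M=\lfloor u_0\langle\tau\rangle/\sigma\rfloor$. Let $N=c_1r/(\eps\sigma)$, where $c_1$ is a small constant. Then $N\ge c_1/\eps$ is large. For $m\in\C^2$ with $|m|\le N$, set
\[
j(m)=X(\tau)/h+m_1P_1+m_2P_2,\qquad n(m)=1/h+m_1Q_1+m_2Q_2 .
\]
These are integers when $m$ lies in a certain translate of $\Z^2$. We use this translate to define $\mathcal Z$ in Lemma \ref{lem:sampling}.

Since $|P_i-Q_ix|<\eps$ on an interval of length $\pi\ell$, we have $|Q_i|\le\eps/\ell$. Hence $|hn(m)-1|\le2\eps\sigma|m|$. For real $|s|\le M$, the point $x_s=X(\tau)+sh=X(\tau_{s\sigma})$ lies in $X(\R)$, and
\[
\frac{j(m)+s}{n(m)}-x_s=\frac{m_1(P_1-Q_1x_s)+m_2(P_2-Q_2x_s)}{n(m)}=O(\eps h|m|).
\]
By \eqref{eq:chart}, $X'(\tau_{s\sigma})\asymp h/\sigma$. So $(j(m)+s)/n(m)$ is the image under $X$ of a point within $C\eps\sigma|m|$ of the real number $\tau_{s\sigma}$. For small $c_1$ this point lies in $\Sigma$, and its derivative in $s$ is $O(\sigma)$.

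It follows that $V_l=V_A((j(m)+l)/n(m))$ is an $h$-string, and that $F_A(m)=n(m)J_M((V_l))$ is holomorphic for $|m|\le N$. The vector $n(m)(V_l-V_{l-1})$ is an average of $A$ over points within $C\sigma(1+|l|)$ of one fixed point. So \eqref{eq:linear} and \eqref{eq:k} give
\begin{equation}\label{eq:FA}
|F_A(m)|\le C\sigma^\beta .
\end{equation}

For real $m$ define $F_y(m)$ in the same way, so that $F_y(0)=R_\sigma[y](\tau)$. If $m\in\mathcal Z$, its string is the sample string at $(j(m),n(m))$. Here $n(m)\ge1/(2\sigma\ell)$ is large, $M/n(m)\le C\ell$, and $M^2/n(m)\ge c\ell/\sigma$. By \eqref{eq:data},
\begin{equation}\label{eq:Fy}
|F_y(m)|\le Ce^{-c\ell/\sigma}\le C\sigma^\beta e^{-cN}\qquad(m\in\mathcal Z),
\end{equation}
where we used $\ell/\sigma\ge\max(\sigma^{-1/2},N)$.

For real $m$ we also have $F_A(m)=R_{M,\sigma(m)}[A](\tau(m))$, and likewise for $y$. The parameters are defined by $X(\tau(m))=j(m)/n(m)$ and $\sigma(m)X'(\tau(m))=1/n(m)$. They satisfy
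\[
|\tau(m)-\tau|+|\sigma(m)/\sigma-1|\le C\eps\sigma|m| ,
\]
so (R) holds. Put $E=F_y-F_A$. By \eqref{eq:lip},
\[
E(m)=K_{\sigma(m)}(y-A)(\tau(m))+O(\eps\sigma^\beta\|y-A\|).
\]
The H\"older continuity of $y-A$ and \eqref{eq:k} now give
\begin{equation}\label{eq:E}
|E(0)|\le C\sigma^\beta,\qquad|E(m)-E(0)|\le C(\eps\sigma)^\beta(1+|m|)\|y-A\| .
\end{equation}
Finally,
\begin{multline*}
F_y(0)=\Bigl(F_A(0)-\sum c_mF_A(m)\Bigr)+\sum c_mF_y(m)\\
+\Bigl(1-\sum c_m\Bigr)E(0)+\sum c_m\bigl(E(0)-E(m)\bigr).
\end{multline*}
Apply Lemma \ref{lem:sampling} to $F_A$ and to the constant $1$, and use \eqref{eq:FA}--\eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}(b)]
We prove $(*)$. Let $A\in\mathcal H$. Split $R_\sigma[y]=H_\sigma+\tilde H_\sigma$ in proportion to the two terms in Lemma \ref{lem:grid}, so that $H_\sigma$ is bounded by the first and $\tilde H_\sigma$ by the second. Then
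\[
K_\sigma y=H_\sigma-(R_\sigma[A]-K_\sigma A)+E_\sigma,
\]
where $E_\sigma=\tilde H_\sigma-(R_\sigma[y]-R_\sigma[A]-K_\sigma(y-A))$. By \eqref{eq:lip}, $|E_\sigma|\le C(\eps\sigma)^\beta\|y-A\|$. Define
\[
\tilde A=\Phi_r*y+\int_0^r\psi_\sigma*H_\sigma\,\frac{d\sigma}\sigma-\int_0^r\psi_\sigma*(R_\sigma[A]-K_\sigma A)\,\frac{d\sigma}\sigma .
\]
We estimate the three terms on $\Sigma$, where they are holomorphic.

By \eqref{eq:PW}, the function $\Phi_r*y-Y_*$ has $C^\beta$ norm at most $C\|y-Y_*\|$ on each horizontal line of $\Sigma$, and its derivative is at most $Cr^{\beta-1}\|y-Y_*\|$. So its norm on $\Sigma$ is $O(\eps^\beta)$. By \eqref{eq:PW} and \eqref{eq:LP}, the second term has norm at most $C\sup_{\sigma\le r}e^{(2\pi-c/\eps)r/\sigma}\le Ce^{-c/\eps}$. By Lemma \ref{lem:strip} and \eqref{eq:LP}, the third term has norm $O(\eps)$. Hence $\tilde A\in\mathcal H$ if $\eps$ is small.

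On the real line, \eqref{eq:calderon} and \eqref{eq:LP} give
\[
\|y-\tilde A\|=\Bigl\|\int_0^r\psi_\sigma*E_\sigma\frac{d\sigma}\sigma\Bigr\|\le C\eps^\beta\|y-A\|\le\tfrac12\|y-A\| .
\]
Starting from the constant $A=Y_*$ and iterating, we obtain a sequence in $\mathcal H$ which converges to $y$ on $\R$. By Montel's theorem, $y$ extends holomorphically to $\Sigma$. Thus $V$ is analytic near $x_1$.
\end{proof}

For the remaining two proofs, let $\mu_\infty$ be the weak limit of $\mu_n$ along a subsequence. Let $U_\infty$ be its potential and put $f=U-U_\infty$, so that $\Delta f=2\pi(\mu-\mu_\infty)$. The eigenvalues are uniformly bounded, so $U_n\to U_\infty$ in $L^1_{\rm loc}$ along the subsequence. The function $U$ is continuous and $U_\infty$ is subharmonic. Lemma \ref{lem:away} therefore shows that $f\ge0$ everywhere, and that $f=0$ almost everywhere off $\Xi(a)$.

The set $\{f>0\}$ is open. By the upper semicontinuity of the logarithmic kernel, $\limsup U_n(\lambda_n)\le U_\infty(\lambda_0)$ along the subsequence whenever $\lambda_n\to\lambda_0$. So if $f(\lambda_0)>0$, then \eqref{eq:deficient} holds, with some $\delta>0$, for all large $n$ in the subsequence.

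\begin{proof}[Proof of Theorem \ref{thm:global}]
Here the whole sequence converges. By Theorem \ref{thm:local}(b), $f$ vanishes on $Z=\{\lambda\in\Omega:x(\lambda)\in S^*\}$, which is closed in $\Omega$.

Near a simple point, $x(\lambda)$ is the $C^1$ solution of $|\omega|=1$, and its gradient is nonzero. There $U$ is the sum of a harmonic function and $-\int_{x_0}^{x(\lambda)}\log|\omega|\,dx$. Hence $U\in C^2(\Omega)$ and
\begin{equation}\label{eq:density}
\Delta U=\frac{|\partial_\lambda\omega|^2}{\partial_x|\omega|}\Big|_{x=x(\lambda)}>0 .
\end{equation}

(a) Fix $\varphi\in C_c^\infty(\Omega)$, and work in a compact neighbourhood of its support in $\Omega$. Since $U_\infty$ is subharmonic and $U\in C^2$, the mean of $f$ over a small disc of radius $d$ centred on $Z$ is at most $Cd^2$. Let $d(\lambda)$ be the distance to $Z$, and let $Z_t=\{d<t\}$. By Vitali's lemma, $(Z_t\setminus Z)\cap\supp\varphi$ is covered by discs of radii $d(\lambda_i)/2$ with centres $\lambda_i$ in this set, such that the concentric discs of radii $d(\lambda_i)/10$ are disjoint. The integral of $f\ge0$ over the $i$-th disc is at most $Cd(\lambda_i)^4$. Therefore
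\[
\int_{Z_t\cap\supp\varphi}f\le Ct^2\operatorname{area}(Z_{2t}\setminus Z)=o(t^2).
\]
Take smooth cutoffs $0\le\chi_t\le1$ which equal $1$ on $Z$, are supported in $Z_t$, and have derivatives of order $k$ of size $O(t^{-k})$. Then
\[
2\pi\int_Z\varphi\,d(\mu-\mu_\infty)=\lim_{t\to0}\int f\,\Delta(\varphi\chi_t)=0 .
\]

(b) Suppose that $\lambda\notin\supp\mu_\infty$. Then $f$ is $C^2$ near $\lambda$, and $\Delta f(\lambda)>0$ by \eqref{eq:density}. Near $\lambda$, the gradient of $f$ vanishes on $Z$, since these points are minima. If $x(\lambda)$ is an accumulation point of $S^*$, then $\lambda\in Z$, and $Z$ accumulates at $\lambda$ along every line transversal to $\Lambda_{x(\lambda)}$. So the Hessian of $f$ vanishes at $\lambda$, a contradiction.

(c) If $V$ is nowhere analytic, then $Z=\Omega$. So $f=0$ almost everywhere and $\mu_\infty=\mu$. If $V$ is analytic near some $x_0\in(0,1)$, then a simple point over $x_0$ is deficient by Theorem \ref{thm:local}(a), and hence $\mu_\infty\ne\mu$.

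If $S$ is uncountable, then $S^*$ has uncountably many accumulation points in $(0,1)$. By (b), $\supp\mu_\infty$ contains uncountably many disjoint arcs. It therefore cannot be covered by countably many sets of finite length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Both claims follow once we show that $f=0$ at every simple point, for every convergent subsequence. Suppose not. The set $\{f>0\}$ is open and $x(\lambda)$ is an open map, so $f(\lambda_0)>0$ at a simple point over some $x_0=r_m$. Then \eqref{eq:data} holds along the subsequence. Passing to a further subsequence, we may assume that $nx_0-\lfloor nx_0\rfloor\to s\in[0,1]$.

Let $v^0$ be the coefficient vector of the symbol $1$. By dominated convergence in the series for $\zeta'$,
\[
V'(x)-Y_*=\tfrac65\,t\,2^{-m}(x-x_0)_+^{1/5}v^0+o(|x-x_0|^{1/5}).
\]
Fix $d\in\Z$ and take the sample string at $(\lfloor nx_0\rfloor+d,n)$. Then
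\[
n^{1/5}\bigl(n(V_l-V_{l-1})-Y_*\bigr)\to t\,2^{-m}b_{l+d}\,v^0,\qquad b_l=(l-s)_+^{6/5}-(l-1-s)_+^{6/5},
\]
and the left-hand side is $O((1+|l|)^{1/5})$. Apply \eqref{eq:linear} with $\sigma=h=1/n$ and $M=M_n$, multiply by $n^{6/5}$, and use \eqref{eq:data} and \eqref{eq:k}. Since $\frac15<\frac14$, in the limit we obtain
\[
\sum_{l\in\Z}k_l(V_*)[v^0]\,b_{l+d}=0\qquad\text{for every }d\in\Z .
\]
In other words, the distribution $\sum_lb_le^{-il\theta}$ annihilates all the functions $\kappa(V_*,\theta)[v^0]e^{id\theta}$. Because $\mathcal C[v^0]=1$, the function $\kappa[v^0]$ is smooth and nonzero inside $\Theta$. Given a test function supported there, we expand its quotient by $\kappa[v^0]$ in a Fourier series and conclude that the distribution vanishes inside $\Theta$.

This distribution is the boundary value of the power series $\sum_{l\ge1}b_lz^l$, whose coefficients grow at most polynomially. Such a series cannot have zero boundary values on an arc unless it vanishes identically. This contradicts $b_2>0$.
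\end{proof}

\section{Examples and a conjecture}\label{sec:ex}

\begin{example}[Tridiagonal symbols]
Let $a=d(x)z^{-1}+b(x)+c(x)z$ satisfy \eqref{eq:standing}, and let $s$ be a continuous square root of $cd$. The characteristic polynomial of $T_n(a)$ does not change if we replace $a$ by $b+s(z+z^{-1})$. For this symbol $z_-z_+=1$, and $v_{-1}=v_1$ on $\mathcal V$. So $\mathcal C[v]=v_0+2v_1z_+$, and every simple point is nondegenerate. The set $S$ consists of the points at which $b$ or $cd$ fails to be analytic.

The set $\Xi(a)$ is simply swept whenever $(x,E)\mapsto b(x)+s(x)E$ is injective on $[0,1]\times[-2,2]$ and has nonzero Jacobian. In particular, Theorem \ref{thm:explicit} applies to
\[
a(x,z)=iz^{-1}+1-2x-t\zeta(x)+\tfrac i4z,\qquad t>0 .
\]
For every $t>0$ the eigenvalue distribution converges to $\mu$, whose support is a rectangle. For $t=0$, which is the symbol of \cite[Figure 1]{GS}, Theorem \ref{thm:local}(a) shows that $\mu$ is not even a limit point. Thus the conjecture on curves for continuous diagonals, mentioned in the Introduction, fails already for $C^1$ diagonals.
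\end{example}

\begin{example}[Wider bands]
Let $p+q\ge3$, and suppose that the polynomial
\[
(zw)^q\,\frac{a(x_0,z)-a(x_0,w)}{z-w}
\]
is irreducible. Then every simple point over $x_0$ is nondegenerate. Indeed, this polynomial vanishes at $(z_+,z_-)$ and has degree $p+q-1$ in each variable. If $\mathcal C[v]$ vanishes identically, the polynomial divides $w^q(\sum_{k\ge0}v_kz^k+\sum_{k<0}v_kw^k)$, whose degrees in $z$ and $w$ are at most $p$ and $q$. Since $p+q-1>\min(p,q)$, this forces $v=0$. So here deficiency forces each diagonal separately to be analytic, whereas in the tridiagonal case only $b$ and $cd$ can be detected.
\end{example}

We have not treated points which lie on several frozen spectra, and we do not claim that $\mu_n$ converges for every nowhere analytic symbol. The exceptional rational points in Theorem \ref{thm:local}(b) come only from Lemma \ref{lem:grid}: near a rational number with a small denominator, the grids $\frac1n\Z$ have few different offsets. We expect this restriction to be unnecessary.

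\begin{conjecture}
Under \eqref{eq:standing}, a nondegenerate simple point over $x_0$ is deficient if and only if $V$ is real analytic near $x_0$, for rational $x_0$ as well.
\end{conjecture}

\end{document}
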